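# Exact Local Optima under Gaussian Noise: Euclidean Networks, $k$-Means, and a Barrier at Degree Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm that finds *exact* local optima of geometric problems whose input points are perturbed by Gaussian noise. It uses a deterministic improvement heuristic as a black box. For every such heuristic for the Euclidean traveling salesman problem (in dimension at least 2) or for $k$-means (with any $k$ and any dimension), it finds a solution that the heuristic cannot improve. With probability $1-\eta$, the number of calls is polynomial in the input size, in $1/\eta$, and in the inverse noise level. This covers the Lin–Kernighan heuristic and Hartigan's method. The search is non-oblivious: it is guided by an auxiliary instance, which follows a random walk ending at the true input.

The analysis needs a move to change the gradient of the cost noticeably, even when it barely changes the cost. We show that such a condition cannot be dropped. There are problems whose costs are convex quadratics with polynomially bounded integer coefficients, in $m$ Gaussian parameters, on which every black-box algorithm needs $2^{\Omega(m)}$ calls. An explicit version has no smoothed polynomial algorithm unless every PLS problem with $r$-bit values can be solved in randomized time $2^{O(\sqrt r)}$ times a polynomial.

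**Keywords and phrases** local search; smoothed analysis; traveling salesman problem; $k$-means; PLS

## 1 Introduction

A local search algorithm improves a solution until a given heuristic finds nothing better. Reaching that point can take exponentially many steps, because the improvements can be exponentially small.

Filmus and Ward [9] meet this difficulty in their algorithm for maximum coverage over a matroid. They avoid it by stopping at an approximate local optimum, following Orlin, Punnen and Schulz [19], and they ask how well other modifications of local search can control the running time. Their own algorithm suggests one. It is *non-oblivious*, meaning that an auxiliary objective decides which moves to make. They use this freedom to obtain better local optima. We use it to reach exact local optima of the original objective quickly.

In the worst case this is unlikely to be possible, since many such problems are PLS-complete [12]. We therefore work in the smoothed model of Spielman and Teng [21], in which an adversarial input is slightly perturbed.

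The usual smoothed analysis shows that every move, or every short sequence of moves, gains a noticeable amount. This is hard to do for the stronger geometric heuristics. A Lin–Kernighan move may replace any number of edges, and the gain of a Hartigan move depends on two entire clusters. In both cases there are exponentially many possible gains, all of them nonlinear functions of the same $n$ points.

### 1.1 Our contribution

A *heuristic* is a deterministic procedure that either returns a strictly cheaper solution or reports that it has found none. In the second case, the current solution is a *local optimum* of the heuristic.

Let an adversary choose $n$ points in $[0,1]^d$, and add independent Gaussian noise of standard deviation $\sigma\le1$ to each coordinate. Our algorithm knows $\sigma$ and sees only the perturbed points. With probability at least $1-\eta$, it finds a local optimum for these points within the following numbers of calls.

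- **Euclidean networks (Theorem 5).** For $d\ge2$ and any heuristic for the traveling salesman problem, $\mathrm{poly}(n,d,1/\sigma,1/\eta)$ calls suffice. The same holds for minimizing total length over any family of forests. An example is the median problem over a matroid, which is the metric form of coverage over a matroid.
- **$k$-means (Theorem 7).** For any $k$, any $d$ and any heuristic, $O(n^8d^3\eta^{-6}\sigma^{-4})$ calls suffice.

Both results follow from a general theorem on parameterized costs (Theorem 3). Besides mild bounds on the size and curvature of the cost, it asks only that each move change the *gradient* of the cost noticeably. It assumes no lower bound on the gain of a move.

For linear costs with small integer coefficients, the gradient condition always holds. One might expect the conclusion to extend to polynomials of constant degree. We show that it fails already at degree two.

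- **Quadratic costs (Theorem 11).** There are problems with convex quadratic costs, polynomially bounded integer coefficients and $m$ standard Gaussian parameters on which every black-box algorithm needs $2^{\Omega(m)}$ calls. There are also such problems with polynomial-time heuristics that have no smoothed polynomial algorithm, unless every PLS instance $I$ with $r$-bit values can be solved in randomized time $2^{O(\sqrt r)}\mathrm{poly}(|I|)$.

These lower bounds apply to all algorithms, including those that do not follow improving moves.

### 1.2 Comparison with existing algorithms

For Euclidean tours, Englert, Röglin and Vöcking [8] proved a polynomial smoothed bound for 2-opt. Giannakopoulos, Grosz and Melissourgos [11] treat $k$-opt for fixed $k$, with independent edge lengths. Both analyses depend on moves having bounded size. We know of no earlier polynomial smoothed bound, for any algorithm, on finding a Lin–Kernighan local optimum.

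For $k$-means, Arthur, Manthey and Röglin [1] proved a polynomial smoothed bound for Lloyd's method. Hartigan's method moves a single point whenever this lowers the cost after the centers are recomputed. For it, Manthey and van Rhijn [17] obtained the bound $k^{12kd}\,\mathrm{poly}(n,k,d,1/\sigma)$. Our bound is polynomial in all parameters.

Those papers prove a different kind of statement from ours. They bound the expected running time of the heuristic itself. Our algorithm also calls the heuristic on nearby instances, and it may make moves that increase the true cost. Our guarantee is a polynomial tail bound, as in the definition of Beier and Vöcking [2], and we do not bound the expectation.

### 1.3 Future work

Our proof uses the fact that a small translation barely changes a Gaussian distribution. We do not know how to handle arbitrary unknown densities that are merely bounded. The hard quadratic problems are built for the purpose, and it would be interesting to find a heuristic in practical use that is hard in the same sense.

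### 1.4 Paper organization

Section 2 reviews related work. Section 3 defines the model and presents the algorithm. Section 4 analyzes it and derives the geometric results. Section 5 proves the lower bounds. A lemma on random subset sums is proved in the appendix.

## 2 Related work

Johnson, Papadimitriou and Yannakakis [12] introduced the class PLS. Papadimitriou [20] proved PLS-completeness for a version of the Lin–Kernighan heuristic [15] with general edge lengths. Manthey, Morawietz, van Rhijn and Sommer [16] proved it for Hartigan's method.

For local Max-Cut with independent edge weights, Chen et al. [5] proved a quasi-polynomial smoothed bound on arbitrary graphs. Michel and Scott [18] constructed superpolynomially long improving sequences for 3-FLIP under random weights. They tune the gains of moves with random subset sums, and we borrow this idea. Their result bounds the length of a path, whereas ours bounds the complexity of finding any local optimum. Algorithm-independent smoothed hardness is known for Nash equilibria [4], where it follows from hardness of approximation.

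Perturbing the input during a search is an established heuristic. Examples are the noising method of Charon and Hudry [3] and the perturbation of cities by Codenotti et al. [6]. Our translation argument resembles the analysis of the perturbed leader by Kalai and Vempala [13]. Random-walk perturbations were used in online learning by Devroye, Lugosi and Neu [7]. For global optima of linear objectives, Beier and Vöcking [2] showed that near-ties are rare.

The differencing procedure in the appendix follows Karmarkar and Karp [14] and Flaxman and Przydatek [10].

## 3 Local search on a moving instance

A *search problem* consists of the following.

- A finite set of solutions, with an initial solution $S_0$ that does not depend on the parameters.
- A cost $c(S,w)$, to be minimized, which depends on parameters $w\in\mathbb R^m$.
- A heuristic $H$. For all $S$ and $w$, either $H(S,w)=S$ or $c(H(S,w),w)<c(S,w)$.

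We say that $S$ is *$H$-optimal at $w$* if $H(S,w)=S$. The input is $w\sim N(\mu,\sigma^2I)$, where $0<\sigma\le1$ is known and $\mu$ is not. All functions are assumed measurable, and $|\cdot|$ denotes the Euclidean norm. As is customary in smoothed analysis, we allow exact real arithmetic and Gaussian sampling.

▶ **Definition 1.** The cost has *gradient* $g$ and *curvature bound* $\Lambda\ge0$ if, for almost every $w$, every $S$ and every $\xi\in\mathbb R^m$,

$$c(S,w+\xi)\le c(S,w)+\langle g(S,w),\xi\rangle+\Lambda(w)|\xi|^2. \tag{1}$$

The *separation* of $H$ at $w$ is

$$\operatorname{sep}(w)=\min_{S:\;H(S,w)\ne S}\big|g(S,w)-g(H(S,w),w)\big|,$$

where an empty minimum is $\infty$.

Suppose that $H$ proposes a solution $S'$ that beats $S$ by an exponentially small amount. Accepting $S'$ makes almost no progress. Instead, let us move $w$ by a random step of size $\epsilon$, and only then choose between $S$ and $S'$.

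To first order, neither cost changes in expectation. If the two gradients differ, however, the *smaller* of the two costs falls in expectation by an amount proportional to $\epsilon$. Curvature takes back only an amount proportional to $\epsilon^2$.

Every proposal therefore yields progress. Since the cost cannot fall forever, at most times along a long random walk the heuristic has nothing to propose. It remains to arrange that the true input occurs at a typical time. We do this by choosing the length of the walk at random, and translating the walk so that it ends at the input.

**Algorithm 1** WalkSearch$(T,\epsilon)$

```
{Build a walk that ends at the input w}
Choose τ uniformly from {0, …, T−1}
Draw ξ_1, …, ξ_T independently from N(0, ε²I)
w_0 ← w − (ξ_1 + … + ξ_τ)
{Local search}
for t = 0 → τ−1 do
    S' ← H(S_t, w_t)
    w_{t+1} ← w_t + ξ_{t+1}
    if c(S', w_{t+1}) < c(S_t, w_{t+1}) then S_{t+1} ← S' else S_{t+1} ← S_t
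end for
return S_τ
```

Each iteration makes one call to $H$ and one comparison of costs.

## 4 Analysis of the algorithm

We first quantify the progress made by one step.

▶ **Lemma 2.** *Suppose that (1) holds at $w$. Let $S'=H(S,w)$ and $\xi\sim N(0,\epsilon^2I)$. Then*

$$\mathbb E\min\{c(S,w+\xi),\,c(S',w+\xi)\}\le c(S,w)+\Lambda(w)m\epsilon^2-\frac\epsilon3\,|g(S,w)-g(S',w)|.$$

**Proof.** Write $g=g(S,w)$ and $g'=g(S',w)$. Apply (1) to both solutions, and use $c(S',w)\le c(S,w)$. The minimum is then at most

$$c(S,w)+\Lambda(w)|\xi|^2+\langle g,\xi\rangle-\max\{0,\langle g-g',\xi\rangle\}.$$

We have $\mathbb E|\xi|^2=m\epsilon^2$ and $\mathbb E\langle g,\xi\rangle=0$. The maximum has expectation $\epsilon|g-g'|/\sqrt{2\pi}$, and $\sqrt{2\pi}<3$. ◀

▶ **Theorem 3.** *Let $0<\eta<1$ and $\gamma>0$. Suppose that for every $s\in[\sigma,2\sigma]$, a vector $W\sim N(\mu,s^2I)$ satisfies*

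$$\mathbb E\,\Lambda(W)\le A,\qquad \mathbb E\max_S|c(S,W)|\le B,\qquad \Pr[\operatorname{sep}(W)<\gamma]\le\eta/4.$$

*Choose a positive integer $T$ and a step size $\epsilon$ with*

$$T\ge\frac m{\gamma^2}\left(\frac{24B}{\eta^2\sigma}+3A\sigma\right)^2,\qquad \epsilon=\frac{\eta\sigma}{2\sqrt{mT}}.$$

*Then on input $w\sim N(\mu,\sigma^2I)$, WalkSearch$(T,\epsilon)$ returns a solution that is $H$-optimal at $w$ with probability at least $1-\eta$.*

**Proof.** Since $w_\tau=w$, the algorithm fails exactly when $H(S_\tau,w_\tau)\ne S_\tau$. This event is determined by $(\tau,\xi_1,\dots,\xi_T,w_0)$. We compare the algorithm with an *ideal* experiment, in which $w_0\sim N(\mu,\sigma^2I)$ is independent of $\tau$ and of the $\xi_t$.

Put $Z=\xi_1+\dots+\xi_\tau$. Given $\tau$ and the $\xi_t$, the algorithm's $w_0$ has law $N(\mu-Z,\sigma^2I)$. Its total variation distance from $N(\mu,\sigma^2I)$ is at most $|Z|/(2\sigma)$. Hence the failure probabilities of the two experiments differ by at most

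$$\frac{\mathbb E|Z|}{2\sigma}\le\frac{\epsilon\sqrt{mT}}{2\sigma}=\frac\eta4. \tag{2}$$

Now consider the ideal experiment, and let the loop run for all $T$ steps. The resulting sequence is independent of $\tau$, and $\xi_{t+1}$ is independent of $(S_t,w_t)$. Each $w_t$ has law $N(\mu,(\sigma^2+t\epsilon^2)I)$. Since $T\epsilon^2\le\sigma^2$, the hypotheses apply to every $w_t$.

Let $p_t$ be the probability that $H(S_t,w_t)\ne S_t$ and $\operatorname{sep}(w_t)\ge\gamma$. Lemma 2 gives

$$\mathbb E\,c(S_{t+1},w_{t+1})\le\mathbb E\,c(S_t,w_t)+Am\epsilon^2-\frac{\epsilon\gamma}3\,p_t.$$

The expected cost falls by at most $2B$ in total. Summing over $t$, we obtain

$$\frac1T\sum_{t<T}p_t\le\frac{6B}{\epsilon\gamma T}+\frac{3Am\epsilon}\gamma=\frac{\sqrt m}{\gamma\sqrt T}\left(\frac{12B}{\eta\sigma}+\frac{3A\eta\sigma}2\right)\le\frac\eta2.$$

The event $\operatorname{sep}(w_\tau)<\gamma$ has probability at most $\eta/4$. So the ideal experiment fails with probability at most $3\eta/4$, and (2) completes the proof. ◀

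One further call to $H$ checks the output. We can therefore run the algorithm with $\eta=1/2,1/4,1/8,\dots$ until a check succeeds, which gives the following.

▶ **Corollary 4.** *Suppose that for every $\eta$ the hypotheses of Theorem 3 hold with known values of $A$, $B$ and $1/\gamma$ that are polynomial in the input size, $1/\sigma$ and $1/\eta$. Then there is an algorithm that outputs only $H$-optimal solutions and, for every $\eta$, halts within polynomially many calls with probability at least $1-\eta$.*

The simplest example is a linear cost $c(S,w)=\langle y(S),w\rangle$, where the $y(S)$ are polynomially bounded integer vectors and $\mu\in[0,1]^m$. Here $\Lambda=0$, and every heuristic has separation at least 1. For geometric costs, the separation needs an argument.

### 4.1 Euclidean networks

The parameters are now points $x_1,\dots,x_n\in\mathbb R^d$ with means in $[0,1]^d$, so $m=nd$. Each solution $S$ has a simple graph $G_S$ on $[n]$, and

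$$c(S,x)=\sum_{uv\in G_S}|x_u-x_v|.$$

Call a heuristic *$D$-sparse* if, whenever it moves from $S$ to $S'\ne S$, the symmetric difference of $G_S$ and $G_{S'}$ has a vertex of degree between 1 and $D$. The symmetric difference is never empty, since the cost decreases.

For the following problems, every heuristic is sparse, however many edges it changes.

- If the solutions are tours, all degrees in the symmetric difference are at most 4. So every heuristic is 4-sparse.
- If the solutions are forests, a symmetric difference with $N$ non-isolated vertices has at most $2(N-1)$ edges. So every heuristic is 3-sparse.

The second case includes the median problem over a matroid. There a solution opens a base of the matroid and joins each remaining client to one open point.

▶ **Theorem 5.** *Let $d\ge2$ and let $H$ be $D$-sparse. With probability at least $1-\eta$, WalkSearch finds an $H$-optimal solution using $O\big((2n)^{2D}n^9d^3\eta^{-8}\sigma^{-4}\big)$ calls.*

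**Proof.** We verify the hypotheses of Theorem 3. Let the noise have standard deviation $s\in[\sigma,2\sigma]$.

*Curvature.* For $y\ne0$, the inequality $2|y|\,|y+\zeta|\le|y|^2+|y+\zeta|^2$ gives

$$|y+\zeta|\le|y|+\frac{\langle y,\zeta\rangle}{|y|}+\frac{|\zeta|^2}{2|y|}.$$

Also $|\xi_u-\xi_v|^2\le2|\xi|^2$. Hence (1) holds whenever the points are distinct, with

$$g(S,x)_v=\sum_{u:\,uv\in G_S}\frac{x_v-x_u}{|x_v-x_u|},\qquad \Lambda(x)=\sum_{u<v}\frac1{|x_u-x_v|}.$$

Let $Y$ be the projection of $x_u-x_v$ on the first two coordinates. Its density is at most $1/(4\pi\sigma^2)$. Splitting at $|Y|=\sigma$,

$$\mathbb E\frac1{|x_u-x_v|}\le\mathbb E\frac1{|Y|}\le\frac1\sigma+\frac{2\pi\sigma}{4\pi\sigma^2}=\frac3{2\sigma}.$$

We may thus take $A=n^2/\sigma$.

*Size.* The diameter of the points is at most $\sqrt d+2|x-\mu|$, so its expectation is at most $5\sqrt{nd}$. We may take $B=5n^2\sqrt{nd}$. By Markov's inequality, the diameter exceeds $R=40\sqrt{nd}/\eta$ with probability at most $\eta/8$.

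*Separation.* Consider a move, and a vertex $v$ of degree between 1 and $D$ in its symmetric difference. The $v$th block of the gradient changes by

$$\sum_{u\in U}\pm\frac{x_v-x_u}{|x_v-x_u|},\qquad 1\le|U|\le D. \tag{3}$$

There are at most $n(2n)^D$ choices of $v$, $U$ and the signs. Fix one choice, fix $u\in U$, and condition on all points except $x_u$.

If (3) has norm less than $\gamma$, then the direction of $x_v-x_u$ lies in a fixed open ball of radius $\gamma$. If this ball contains no unit vector, the event is impossible. Otherwise fix a unit vector $e$ in the ball, and a unit vector $e'\perp e$, which exists because $d\ge2$. The direction of $x_v-x_u$ is within $2\gamma$ of $e$. If the diameter is at most $R$, it follows that

$$|\langle x_v-x_u,e'\rangle|\le2\gamma R.$$

This inner product is Gaussian with standard deviation $s$, so the last event has probability at most $2\gamma R/\sigma$. Taking

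$$\gamma=\frac{\eta\sigma}{16Rn(2n)^D},$$

a union bound gives $\Pr[\operatorname{sep}(x)<\gamma]\le\eta/8+\eta/8$. Substituting $A$, $B$ and $\gamma$ into Theorem 3 proves the claim. ◀

### 4.2 $k$-means

A solution is a partition $S$ of $[n]$ into exactly $k$ nonempty clusters. Let $z_i(S)$ be the mean of the points in the cluster containing $i$. The cost is

$$c(S,x)=\sum_i|x_i-z_i(S)|^2.$$

The map $x\mapsto(x_i-z_i(S))_i$ is an orthogonal projection. Hence (1) holds with $g(S,x)_i=2(x_i-z_i(S))$ and $\Lambda=1$.

Here the separation can be tiny. Two clusters may have almost equal means, and moving a nearby point between them hardly changes the gradient. We show that this is the only obstruction, and that it can be repaired.

▶ **Lemma 6.** *Let $\delta>0$ be the least distance between two of the points, and let $\rho=\delta/(3\sqrt n)$.*

1. *If the cluster means of $S$ are pairwise at least $\rho$ apart, then $|g(S,x)-g(S',x)|\ge\rho$ for every $S'\ne S$.*
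2. *Otherwise, one can compute in polynomial time a cheaper solution $S'$ with $|g(S,x)-g(S',x)|\ge\rho$.*

**Proof.** For the first claim, suppose that the gradients differ by less than $\rho$. Then $|z_i(S)-z_i(S')|<\rho/2$ for all $i$. If $i$ and $j$ share a cluster of $S'$, then $|z_i(S)-z_j(S)|<\rho$, so they share a cluster of $S$. Thus $S'$ refines $S$. Both have $k$ parts, so they are equal.

For the second claim, let clusters $C_1$ and $C_2$ have means less than $\rho$ apart. Merging them increases the cost by at most

$$\frac{|C_1||C_2|}{|C_1|+|C_2|}\,\rho^2\le\frac{n\rho^2}4=\frac{\delta^2}{36}.$$

The merged cluster has $N\ge2$ points, so one of them, say $x_i$, is at distance at least $\delta/2$ from its mean $z$. Make $x_i$ a cluster of its own. This restores the number of clusters, and lowers the cost by $\frac N{N-1}|x_i-z|^2\ge\delta^2/4$. The resulting solution $S'$ is cheaper than $S$.

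Finally, $z$ lies on the segment between the two old means, so $|z-z_i(S)|\le\rho$. Therefore $|g(S,x)_i|\ge\delta-2\rho\ge\rho$, whereas $g(S',x)_i=0$. ◀

▶ **Theorem 7.** *For all $k\le n$, all $d\ge1$ and every heuristic $H$ for $k$-means, an $H$-optimal clustering can be found with probability at least $1-\eta$ using $O(n^8d^3\eta^{-6}\sigma^{-4})$ calls and polynomial additional work.*

**Proof.** Let $H'$ make the move of Lemma 6(2) when it applies, and call $H$ otherwise. Every $H'$-optimal solution is $H$-optimal, and $H'$ has separation at least $\delta/(3\sqrt n)$.

Looking at first coordinates gives $\Pr[|x_i-x_j|<t]\le t/\sigma$. So $\delta\ge\eta\sigma/(2n^2)$ except with probability $\eta/4$. Also $c(S,x)\le|x|^2$, and $\mathbb E|x|^2\le5nd$. Apply Theorem 3 to $H'$ with

$$A=1,\qquad B=5nd,\qquad \gamma=\frac{\eta\sigma}{6n^{5/2}}.\qquad ◀$$

## 5 A barrier at degree two

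Call a polynomial in $m$ variables a *small quadratic* if it is a sum of at most $6m^2$ squares of affine forms whose coefficients are integers of absolute value at most $m^7$. When every solution's cost is a small quadratic and $w\sim N(0,I)$, the quantities $A$ and $B$ in Theorem 3 are polynomial. Only the separation can fail.

We will show that a small quadratic can be made to have almost any prescribed minimum value, nearly attained at the given input. This lets us hide an arbitrary local search instance in the cost.

Let $m\ge16$ and $1\le L\le m$, and put $h=2^{-L}$. For an input $w$, define

$$u_i=\lfloor m^2w_i/h\rfloor,\qquad q=hu/m^2.$$

Then $|w-q|\le h$. A *ladder* for $w$ is a list $a_0,\dots,a_{L-1}\in\{-1,0,1\}^m$ such that

$$\langle a_j,u\rangle\equiv2^j\pmod{2^{j+1}}\quad\text{for all }j.$$

We also require, as part of the definition, that $|q|\le m$. The next lemma is proved in the appendix.

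▶ **Lemma 8.** *Let $w\sim N(0,I)$. Each of the following holds with probability $1-O(1/m)$.*

1. *If $m=2L$, a ladder exists.*
2. *If $m=2^{3b}$ and $L=b^2$, a deterministic polynomial-time procedure finds a ladder.*

A ladder lets us prescribe the value of an integer affine form at $q$. Put $P=m^4$ and $K=m^5$.

▶ **Lemma 9.** *Given a ladder and $t\in h\mathbb Z$, one can compute an integer affine form $R$ with $R(q)=t$ and $|\nabla R|\le P$, whose constant term is at most $|t|+m^5$ in absolute value.*

**Proof.** Deciding on $j=0,1,\dots,L-1$ in turn, choose a subset of the ladder whose sum $a$ satisfies $\langle a,u\rangle\equiv t/h\pmod{2^L}$. Then $t-m^2\langle a,q\rangle=t-h\langle a,u\rangle$ is an integer. Take $R(y)=t+m^2\langle a,y-q\rangle$. Its gradient has norm at most $m^2L\sqrt m\le P$, and $|q|\le m$ bounds the constant term. ◀

▶ **Lemma 10.** *Given a ladder for $w$ and a rational $\theta\in[0,1]$, one can compute in polynomial time a small quadratic $Q$ such that*

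$$\theta-E\le\min_{y\in\mathbb R^m}Q(y)\le Q(w)\le\theta+E,\qquad\text{where }E=25m^{12}h^2.$$

**Proof.** Since $Kq_i\in h\mathbb Z$, Lemma 9 provides, for each $i$ and each $t\in h\mathbb Z\cap[-1,1]$, a form

$$F_{i,t}(y)=Ky_i+R_{i,t}(y),\qquad F_{i,t}(q)=t,\qquad|\nabla R_{i,t}|\le P.$$

Its coefficients are at most $m^7$ in absolute value.

We start with $Q=\sum_iF_{i,0}^2$ and add squares in rounds. Write $\Delta=\theta-Q(q)$ and $g=\nabla Q(q)$, and put $\Delta_0=mK^2h^2$. We maintain the invariant

$$\Delta\ge0,\qquad|g|\le8P\sqrt\Delta. \tag{4}$$

Initially $\Delta=\theta$ and $g=0$. While $\Delta\ge\Delta_0$, we add the following squares.

- One square $R^2$, to raise the value. Here $R$ comes from Lemma 9, and $R(q)=s$ is the largest multiple of $h$ with $s^2\le\Delta/2$.
- The squares $F_{i,t_i}^2$, to cancel the old gradient. Here $t_i$ is $-g_i/(2K)$, rounded toward zero to a multiple of $h$.

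Since $h\le\sqrt\Delta/5$, we have $\Delta/4\le s^2\le\Delta/2$. By (4), the vector $t=(t_i)$ satisfies $|t|^2\le|g|^2/(4K^2)\le16\Delta/m^2\le\Delta/4$. So the new deficit $\Delta'=\Delta-s^2-|t|^2$ lies in $[\Delta/4,\,3\Delta/4]$.

The new gradient is

$$g'=(g+2Kt)+2\sum_it_i\nabla R_{i,t_i}+2s\nabla R.$$

We bound its three terms in turn:

$$|g+2Kt|\le2Kh\sqrt m\le2\sqrt\Delta\le\tfrac12P\sqrt\Delta,$$

$$\Big|2\sum_it_i\nabla R_{i,t_i}\Big|\le2P\sqrt m\,|t|\le|g|/\sqrt m\le2P\sqrt\Delta,$$

$$|2s\nabla R|\le\sqrt2\,P\sqrt\Delta.$$

Hence $|g'|\le4P\sqrt\Delta\le8P\sqrt{\Delta'}$, and (4) is preserved.

The loop ends after at most $5L$ rounds, with $\Delta<\Delta_0$. It has used at most $m+5L(m+1)\le6m^2$ squares, so $Q$ is small.

For the lower bound, the linear parts of the $m$ initial forms make up a matrix within operator norm $P\sqrt m\le K/4$ of $KI$. Therefore $Q(q+y)\ge Q(q)+\langle g,y\rangle+K^2|y|^2/4$, and

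$$\min Q\ge\theta-\Delta-|g|^2/K^2\ge\theta-2\Delta_0.$$

For the upper bound, every form has gradient of norm at most $2K$, and $|w-q|\le h$. Thus

$$Q(w)\le\theta+|g|h+24m^2K^2h^2\le\theta+25m\Delta_0=\theta+E.\qquad ◀$$

In the next theorem, a *black-box algorithm* knows $w$ and the initial solution. It may submit any string as a solution, together with any parameter vector, to the heuristic, which rejects invalid solutions. Its computation is otherwise unrestricted.

▶ **Theorem 11.** *Consider search problems in which every solution's cost is a small quadratic and $w\sim N(0,I)$.*

1. *For large even $m$, there is a distribution over such problems on which every randomized black-box algorithm making at most $2^{m/2}-2$ calls finds an $H$-optimal solution with probability $O(1/m)$.*
2. *Every PLS instance $I$ with values in $\{1,\dots,2^r\}$ reduces to such a problem, with $m=2^{O(\sqrt r)}$ and a heuristic running in time $\mathrm{poly}(m,|I|)$. With probability $1-O(1/m)$ over $w$, every $H$-optimal solution contains a local optimum of $I$.*

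*In particular, if the problems in (2) have smoothed polynomial algorithms, then every PLS problem has a randomized algorithm running in time $2^{O(\sqrt r)}\mathrm{poly}(|I|)$.*

**Proof.** Take any local minimization instance, with solutions $z$, values $v(z)\in\{1,\dots,2^r\}$ and initial solution $z_0$. Choose $m$ and $L$ so that

$$4^L\ge100\,m^{12}2^r. \tag{5}$$

The error in Lemma 10 then satisfies $E\le2^{-r}/4$.

A solution of the new problem is a pair $(Q,z)$, where $Q$ is a small quadratic, given as a list of forms, such that

$$\min_yQ(y)\ge\big(v(z)-\tfrac12\big)2^{-r}. \tag{6}$$

Its cost is $Q(w)$. Condition (6) does not involve $w$, and it can be checked in polynomial time by least squares. The initial solution is $(1,z_0)$.

At $(Q,z)$, the heuristic looks for a ladder for $w$. If it finds none, or if $z$ is locally optimal, it makes no move. Otherwise it takes an improving neighbor $z'$ of $z$, obtains $Q'$ from Lemma 10 with $\theta=v(z')2^{-r}$, and returns $(Q',z')$. This pair satisfies (6), and

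$$Q'(w)\le\big(v(z')+\tfrac14\big)2^{-r}<\big(v(z)-\tfrac12\big)2^{-r}\le Q(w).$$

So we have defined a valid heuristic. Whenever it finds a ladder for $w$, a pair $(Q,z)$ can be $H$-optimal at $w$ only if $z$ is locally optimal.

For the second claim, let $b=\lceil\sqrt r\rceil+19$, $m=2^{3b}$ and $L=b^2$. Then $2b^2\ge36b+r+7$, which gives (5). Lemma 8(2) supplies the ladder. To solve $I$, sample $w$ and run the assumed smoothed algorithm.

For the first claim, let $L=r=m/2$. Then (5) holds for large $m$, and the heuristic searches for a ladder exhaustively. Put $N=2^r$, and draw independent uniform strings $\pi_1,\dots,\pi_N\in\{0,1\}^m$. The underlying instance has solutions $(t,\pi_t)$ of value $t$. It starts at $t=N$, and for $t>1$ the only neighbor of $(t,\pi_t)$ is $(t-1,\pi_{t-1})$.

A call reveals at most one new string, namely the one following the string it submitted. To output $\pi_1$ within $N-2$ calls, the algorithm must therefore guess a string that has not been revealed. Counting its output, it makes fewer than $N$ guesses. Given that the earlier guesses failed, each succeeds with probability at most $1/(N^2-N)$. By Lemma 8(1), the total success probability is at most $1/(N-1)+O(1/m)$. ◀

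## A Appendix

### A.1 Proof omitted from Section 5

▶ **Lemma 8.** *Let $w\sim N(0,I)$. Each of the following holds with probability $1-O(1/m)$.*

1. *If $m=2L$, a ladder exists.*
2. *If $m=2^{3b}$ and $L=b^2$, a deterministic polynomial-time procedure finds a ladder.*

**Proof.** Since $\mathbb E|w|^2=m$, we have $|q|\le m$ with probability $1-O(1/m)$.

Let $p$ be the density of $m^2w_i$. The fractional part of $m^2w_i$ has density $\sum_{j\in\mathbb Z}p(y+j)$. This sum differs from $\int p=1$ by at most $\int|p'|\le1/m^2$. The residue of $u_i$ modulo $2^L$ consists of the first $L$ binary digits of that fractional part. At a cost of $1/m$ in probability, we may therefore assume that these residues are independent and uniform.

For the first claim, fix $j<L$. Modulo $2^{j+1}$, the sums of the $u_i$ over the $2^m-1$ nonempty subsets of $[m]$ are uniform and pairwise independent. By Chebyshev's inequality, none of them equals $2^j$ with probability at most $2^L/(2^m-1)$. A union bound over $j$ finishes this case.

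For the second claim, again fix $j<L$. Start with the list $u_1,\dots,u_m$, and clear the lowest $j$ bits in at most $b$ rounds. In each round, group the numbers by the next $b$ of those bits, or by all the remaining ones if fewer are left. Pair the numbers within each group in order of position, discard any unpaired number, and replace each pair by its difference.

A list of length $N$ becomes a list of length at least $(N-2^b)/2$. So the final list has at least $m/2^b-2^b\ge2^b$ entries. Each entry is divisible by $2^j$, and is a signed sum over a nonempty set of indices. These sets are disjoint.

The pairings depend only on the residues $u_i\bmod2^j$. Given these residues, the bits of weight $2^j$ in the $u_i$ are independent and uniform. By disjointness, so are the corresponding bits of the final entries. Thus some entry is congruent to $2^j$ modulo $2^{j+1}$, except with probability at most $2^{-2^b}$, and its coefficient vector serves as $a_j$. A union bound over the $b^2$ values of $j$ completes the proof. ◀
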